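\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\uQ}{\underline{\mathfrak{Q}}}
\newcommand{\Nodes}{\mathtt{Nodes}}

\begin{document}

\title[A short convergence proof for regularized SDDP]
{A short convergence proof for Regularized Stochastic Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guigues, Lejeune, and Tekaya proved that SDDP-REG, a regularized form of
Stochastic Dual Dynamic Programming, converges almost surely on convex nonlinear
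multistage stochastic programs. We give a short and self-contained proof of
their theorem. Probability enters once, to show that the sequence of policies
loses no accumulation point when it is restricted to the iterations that visit a
given node. At an accumulation point, a single chain of inequalities then shows
both that the policy is optimal and that the supremum of the cuts is exact. The
proof uses no bound on the slopes of the cuts, no Lipschitz constant, no uniform
convergence, and no law of large numbers.
\end{abstract}

\maketitle

Stochastic Dual Dynamic Programming (SDDP) \cite{pereira} approximates the
recourse functions of a multistage stochastic program from below by cuts, which
it computes along one sampled scenario per iteration. Asamov and Powell
\cite{asamov} added a vanishing quadratic penalty to its forward pass in the
linear case. Guigues, Lejeune, and Tekaya \cite{glt} carried this idea over to
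convex nonlinear problems and general prox-centers. For their method, SDDP-REG,
they showed that almost surely the approximation error at the decisions of every
node tends to zero, the first stage values tend to the optimal value, and every
accumulation point of the policies is optimal.

Convergence of SDDP on linear problems can be derived from the finiteness of the
set of cuts \cite{philpott}. For nonlinear problems, the proof in \cite{glt}
follows Girardeau, Lecl\`ere, and Philpott \cite{glp} and Guigues
\cite{guigues}. It first bounds the slopes of all cuts. Each step of a backward
induction then needs an error estimate for the iterations that visit a node, a
lemma from \cite{glp} comparing consecutive approximations, and an argument by
contradiction, based on the strong law of large numbers, for the other
iterations. Accumulation points are treated afterwards.

Later analyses are quantitative. Those of \cite{lan,zhang,forcier} count well
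separated trial points. The most direct one we know is due to Lecl\`ere
\cite{leclere}, and its forward errors can absorb a penalty term. It writes the
optimality gap as an expected sum of Bellman residuals, converts each residual
into a gain of volume under the approximations, and concludes with Jensen's
inequality. To reach the theorem of \cite{glt} in this way, one must also
establish a common Lipschitz constant for the cuts, and then pass from the gap
to individual nodes and to accumulation points. This leaves three questions:
\begin{itemize}
\item[a)] Can the sampling be dealt with once, apart from the optimization?
\item[b)] Is a uniform estimate on the cuts needed?
\item[c)] Can all the conclusions be drawn from one argument?
\end{itemize}
We answer them as follows.
\begin{itemize}
\item[a)] \textbf{Sampling loses no accumulation point.} Almost surely, every
accumulation point of the policies can be approached along iterations that visit
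any prescribed node (Lemma \ref{sampling}). The iterations that miss a node
therefore require no separate analysis.
\item[b)] \textbf{Continuity of the supremum of the cuts is enough.} This
supremum is convex and finite near the state set, hence continuous there (Lemma
\ref{envelope}). That remark replaces the bounds on slopes and the comparison,
counting, and volume estimates built on them.
\item[c)] \textbf{Optimality and exactness come together.} We pass to the limit
before making the backward induction. No error term is then left, and the
induction is a chain of inequalities whose two ends coincide.
\end{itemize}

The compactness argument behind c) goes back to Kelley \cite{kelley}. The
closest precedent is the work of Akian, Chancelier, and Tran, to whom we owe the
idea of examining the Bellman equations for the limiting approximations at
accumulation points. They treat deterministic problems \cite{act1}, with a
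``trial point assumption'' in the role of a), and stochastic problems in which
the scenario is selected deterministically from upper and lower approximations
\cite{act2}. Both papers rely on a common modulus of continuity and the
Arzel\`a--Ascoli theorem. Lemma \ref{sampling} can also be deduced from L\'evy's
extension of the Borel--Cantelli lemmas \cite[Section 12.15]{williams}; we prove
it directly.

Section \ref{sec:method} recalls the problem and the method. Section
\ref{sec:conv} proves the two lemmas and states the theorem, which is deduced
from them in the Appendix. Our notation is essentially that of \cite{glt}:
\par - $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar
product and norm of $\R^d$.
\par - $D(\cX)$ stands for the diameter of a compact set $\cX$.
\par - $\cX^\varepsilon$ is the set of points at distance at most $\varepsilon$
from $\cX$.

\section{The regularized SDDP method}\label{sec:method}

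\subsection{Problem and assumptions}

An initial state $x_0\in\R^d$ and a process $(\xi_1,\ldots,\xi_T)$ are given.
The problem is
\begin{equation}\label{problem}
\inf\ \mathbb{E}\Big[\sum_{t=1}^T f_t(x_{t-1},x_t,\xi_t)\Big]
\quad\text{subject to}\quad x_t\in X_t(x_{t-1},\xi_t),\quad t=1,\ldots,T,
\end{equation}
where $x_t$ is a function of $(\xi_1,\ldots,\xi_t)$ and
\[
X_t(x,\xi_t)=\{y\in\cX_t:\ g_t(x,y,\xi_t)\le 0,\ A_ty+B_tx=b_t\}.
\]
The entries of $A_t,B_t,b_t$ are among the components of $\xi_t$. We put
$\cX_0=\{x_0\}$ and take the following hypotheses from \cite{glt}.
\begin{itemize}
\item[(H1)] The vectors $\xi_t$ are independent, each has a finite support
$\Theta_t$, and $\xi_1$ is deterministic.
\item[(H2)] For some $\varepsilon>0$, all $t=1,\ldots,T$, and all
$\xi\in\Theta_t$:
\begin{itemize}
\item[1)] $\cX_t$ is a nonempty compact convex subset of $\R^d$;
\item[2)] $f_t(\cdot,\cdot,\xi)$ is a proper lower semicontinuous convex
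function;
\item[3)] the components of $g_t(\cdot,\cdot,\xi)$ are lower semicontinuous and
convex;
\item[4)] if $x\in\cX_{t-1}^\varepsilon$, then $f_t(x,\cdot,\xi)$ is finite on
$\cX_t$ and $X_t(x,\xi)\neq\emptyset$.
\end{itemize}
\end{itemize}
In \cite{glt}, (H2) also contains a Slater-type condition, which provides a
formula for subgradients. We do not need it. By 1) and 3), the graph
$\{(x,y):y\in X_t(x,\xi)\}$ is closed and convex.

The recourse functions are defined on $\R^d$ by $\cQ_{T+1}\equiv0$ and, for
$t=T,\ldots,1$,
\begin{equation}\label{dp}
\fQ_t(x,\xi)=\inf_{y\in X_t(x,\xi)}\big\{f_t(x,y,\xi)+\cQ_{t+1}(y)\big\},
\qquad \cQ_t(x)=\mathbb{E}\,[\fQ_t(x,\xi_t)].
\end{equation}
The optimal value of \eqref{problem} is $\cQ_1(x_0)$.

We shall use two textbook facts. If $h(x,y)$ is jointly convex, then
$\inf_y h(\cdot,y)$ is convex \cite[Theorem 5.7]{rock}. A convex function that
is finite on a neighborhood of a point of $\R^d$ is continuous at that point
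\cite[Theorem 10.1]{rock}. They give the following standard property (compare
\cite[Proposition 3.1]{guigues}).

\begin{proposition}\label{recourse}
Assume (H1) and (H2). For $t=1,\ldots,T+1$, the function $\cQ_t$ is finite and
convex on $\cX_{t-1}^\varepsilon$, and hence continuous on $\cX_{t-1}$.
\end{proposition}

\begin{proof}
This is clear for $T+1$. Suppose it holds for $t+1$. For
$x\in\cX_{t-1}^\varepsilon$, the infimum in \eqref{dp} is that of a finite lower
semicontinuous function over a nonempty compact set, so it is finite. It is
convex in $x$, since the objective and the graph of the constraints are convex
in $(x,y)$. Averaging over $\Theta_t$ preserves both properties.
\end{proof}

\subsection{Algorithm}

The realizations of the process form a finite tree with node set $\mathcal{N}$.
Its root $n_0$ belongs to stage $0$ and has a single child $n_1$. We write
$\Nodes(t)$ for the nodes of stage $t$ and $C(n)$ for the children of $n$. A
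node $m\in C(n)$ carries a realization $\xi_m$ and a transition probability
$p_m>0$. By (H1),
\begin{equation}\label{tree}
\cQ_t=\sum_{m\in C(n)}p_m\,\fQ_t(\cdot,\xi_m)\qquad\text{for } n\in\Nodes(t-1).
\end{equation}
A policy is a vector $(x_n)_{n\in\mathcal{N}}$ with $x_{n_0}=x_0$. It is
feasible if $x_m\in X_t(x_n,\xi_m)$ for all $t$, $n\in\Nodes(t-1)$, and
$m\in C(n)$. The feasible policies form a compact set, because the graphs of the
constraints are closed and the sets $\cX_t$ are compact.

After $k$ iterations the method holds approximations $\cQ_t^k$ of $\cQ_t$ on
$\cX_{t-1}$, with $\cQ_{T+1}^k\equiv0$. Given penalties $\lambda_{t,k}\ge0$,
define for $x\in\R^d$
\begin{align*}
\uQ_t^k(x,\xi)&=\inf_{y\in X_t(x,\xi)}\big\{f_t(x,y,\xi)+\cQ_{t+1}^k(y)\big\},\\
\bar F_t^{k-1}(x,y,z,\xi)&=f_t(x,y,\xi)+\cQ_{t+1}^{k-1}(y)
 +\lambda_{t,k}\|y-z\|^2.
\end{align*}
Given prox-centers $x_t^{P,k}\in\cX_t$, the policy
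$x^k=(x_n^k)_{n\in\mathcal{N}}$ of iteration $k$ is defined from the root
onwards by $x_{n_0}^k=x_0$ and, for $n\in\Nodes(t-1)$ and $m\in C(n)$,
\begin{equation}\label{policy}
x_m^k\in\operatorname*{argmin}_{y\in X_t(x_n^k,\xi_m)}
\bar F_t^{k-1}(x_n^k,y,x_t^{P,k},\xi_m).
\end{equation}
The method evaluates this policy on one scenario only.

\medskip
\noindent\textbf{SDDP-REG.}
\begin{itemize}
\item[Step 1)] \textbf{Initialization.} For $t=2,\ldots,T$, choose
$\cQ_t^0:\cX_{t-1}\to\R\cup\{-\infty\}$ with $\cQ_t^0\le\cQ_t$. Start with
$k=1$.
\item[Step 2)] \textbf{Forward pass.} Draw a scenario $\xi^k$, with nodes
$n_0^k=n_0,n_1^k,\ldots,n_T^k$, and compute the decisions \eqref{policy} at
these nodes.
\item[Step 3)] \textbf{Backward pass.} For $t=T,\ldots,2$, let $n=n_{t-1}^k$.
For each $m\in C(n)$ take a subgradient $\pi_m^k$ of $\uQ_t^k(\cdot,\xi_m)$ at
$x_n^k$. Form the cut
\begin{equation}\label{cut}
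\cC_t^k(x)=\sum_{m\in C(n)}p_m
\big[\uQ_t^k(x_n^k,\xi_m)+\langle\pi_m^k,x-x_n^k\rangle\big]
\end{equation}
and put $\cQ_t^k=\max\{\cQ_t^{k-1},\cC_t^k\}$.
\item[Step 4)] Increase $k$ by one and return to Step 2).
\end{itemize}

\medskip
The analysis applies to any initialization for which these steps can be carried
out.\footnote{They can be whenever each $\cQ_t^0$ is identically $-\infty$, or
finite, convex, and lower semicontinuous. Minimizers then exist by compactness.
The argument of Proposition \ref{recourse} shows that $\uQ_t^k(\cdot,\xi)$,
$k\ge1$, is convex, and finite on $\cX_{t-1}^\varepsilon$, so it has a
subgradient at each interior point of that set \cite[Theorem 23.4]{rock}.}

\section{Convergence analysis}\label{sec:conv}

Each scenario is drawn independently of the past and of the policy it is used
to evaluate:
\begin{itemize}
\item[(H3)] For every $k\ge1$, the scenario $\xi^k$ has the law of
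$(\xi_1,\ldots,\xi_T)$ and is independent of
$(\xi^1,\ldots,\xi^{k-1},x^1,\ldots,x^k)$.
\end{itemize}
In \cite{glt}, the hypothesis (H3) mentions only the samples, and independence
from the decisions is invoked in the proof. The latter is automatic when the
prox-centers and penalties are measurable functions of earlier samples, as are
the weighted averages of earlier trial points proposed there, and ties are
broken by a fixed measurable rule. Remark \ref{anticipation} shows that it
cannot be omitted.

It is convenient to have cuts at the two ends of the horizon. Let
$\cC_{T+1}^k\equiv0$, and let $\cC_1^k$ be the constant function
$\uQ_1^k(x_0,\xi_1)$. For $t=1,\ldots,T+1$ and $n\in\Nodes(t-1)$, set
\[
\cV_t=\sup_{k\ge1}\cC_t^k,\qquad \cS_n=\{k\ge1:\ n_{t-1}^k=n\}.
\]
Thus $\cV_t$ is the supremum of all the cuts of stage $t$, and $\cS_n$ is the
set of iterations that visit $n$. We need one lemma about each.

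\begin{lemma}\label{envelope}
Assume (H1) and (H2). In every run of SDDP-REG:
\begin{itemize}
\item[(a)] for $t=1,\ldots,T+1$, the function $\cV_t$ is finite and continuous
on $\cX_{t-1}$, and $\cV_t\le\cQ_t$ there;
\item[(b)] for $t=2,\ldots,T+1$, we have $\cQ_t^k\le\cQ_t$ on $\cX_{t-1}$ for
all $k$, and if $y^k\to y$ in $\cX_{t-1}$ along a subsequence, then along this
subsequence
\[
\liminf\ \cQ_t^{k-1}(y^k)\ge\cV_t(y).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We claim that for $t\ge2$ the cuts $\cC_t^k$ are finite and lie below $\cQ_t$ on
$\cX_{t-1}^\varepsilon$. This is clear for $T+1$. If it holds for $t+1$, then
$\cC_{t+1}^k\le\cQ_{t+1}^k\le\cQ_{t+1}$ on $\cX_t$, so
\[
-\infty<\uQ_t^k(\cdot,\xi)\le\fQ_t(\cdot,\xi)<+\infty
\quad\text{on }\cX_{t-1}^\varepsilon,\qquad \xi\in\Theta_t.
\]
For $t\ge2$, averaging the subgradient inequalities gives the claim for $t$, by
\eqref{tree} and \eqref{cut}. For $t=1$, the display gives (a).

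For $t\ge2$, the convex function $\cV_t$ therefore lies between $\cC_t^1$ and
$\cQ_t$ on $\cX_{t-1}^\varepsilon$. It is finite there, and hence continuous on
$\cX_{t-1}$. Finally, $\cQ_t^{k-1}\ge\cC_t^j$ for $k>j\ge1$, so the lower limit
in (b) is at least $\cC_t^j(y)$ for every $j$.
\end{proof}

\begin{lemma}\label{sampling}
Assume (H1) and (H3). Almost surely, for every node $n$, every accumulation
point of $(x^k)_{k\ge1}$ is the limit of $x^k$ along an infinite subset of
$\cS_n$.
\end{lemma}

\begin{proof}
Fix a node $n$, an integer $j\ge1$, and an open ball $U$ of
$(\R^d)^{\mathcal{N}}$ with rational center and radius. The probability
$q=\mathbb{P}(k\in\cS_n)$ is positive and does not depend on $k$. For $k\ge j$,
consider the event
\[
E_k=\{x^k\in U,\text{ and }x^\ell\notin U
\text{ for all }\ell\in\cS_n\text{ with }j\le\ell<k\}.
\]
By (H3), $E_k$ is independent of $\{k\in\cS_n\}$. The events
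$E_k\cap\{k\in\cS_n\}$ are pairwise disjoint, so
\[
q\sum_{k\ge j}\mathbb{P}(E_k)
=\sum_{k\ge j}\mathbb{P}\big(E_k\cap\{k\in\cS_n\}\big)\le1 .
\]
The number of events $E_k$ that occur has finite mean, and so it is almost
surely finite. This holds simultaneously for the countably many triples
$(n,j,U)$.

Now suppose that an accumulation point $x^*$ is not a limit along an infinite
subset of $\cS_n$. Then there are $j$ and $U\ni x^*$ such that $x^\ell\notin U$
for all $\ell\in\cS_n$ with $\ell\ge j$. For this triple, $E_k$ occurs at each
of the infinitely many $k\ge j$ with $x^k\in U$. The run thus belongs to the
null set just excluded.
\end{proof}

We can now state the theorem of Guigues, Lejeune, and Tekaya \cite{glt}. Their
conditions $\lambda_{T,k}=0$ and $\lambda_{t,1}=0$ are allowed but not required.

\begin{theorem}[Convergence of SDDP-REG]\label{main}
Assume (H1), (H2), (H3), and $\lim_{k\to\infty}\lambda_{t,k}=0$ for
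$t=1,\ldots,T$. With probability one, both of the following statements hold.
\begin{itemize}
\item[(i)] For all $t=2,\ldots,T+1$ and $n\in\Nodes(t-1)$,
\[
\lim_{k\to\infty}\big[\cQ_t(x_n^k)-\cQ_t^k(x_n^k)\big]=0.
\]
\item[(ii)] The first stage values satisfy
\[
\lim_{k\to\infty}\bar F_1^{k-1}(x_0,x_{n_1}^k,x_1^{P,k},\xi_1)
=\lim_{k\to\infty}\uQ_1^k(x_0,\xi_1)=\cQ_1(x_0),
\]
and every accumulation point $(x_n^*)_{n\in\mathcal{N}}$ of $(x^k)_{k\ge1}$ is
an optimal policy for \eqref{problem}.
\end{itemize}
\end{theorem}

\begin{proof}
The deduction from Lemmas \ref{envelope} and \ref{sampling} is given in the
Appendix.
\end{proof}

\begin{remark}[Other regularizations]
The penalty enters the proof only through its sign and inequality
\eqref{greedy}. The same proof therefore covers prox-centers that depend on the
node, other nonnegative penalties that tend to zero uniformly, and feasible
solutions of \eqref{policy} with vanishing errors, provided that (H3) holds.
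\end{remark}

\begin{remark}[The policy must not depend on the current sample]
\label{anticipation}
Take $T=3$, $\cX_1=\cX_3=\{0\}$, and $\cX_2=[-1,2]^2$, and write $x_2=(u,v)$.
Let $\xi_2$ be uniform on $\{0,1\}$. The only further constraint is $u=\xi_2$,
and the only cost is $f_3=(u-v)^2$. Start from $\cQ_2^0=\cQ_3^0=0$. At $k=1$,
with no penalty, choose $v=\xi_2^1$. For $k\ge2$ use $\lambda_{2,k}=1/k$ and the
prox-center $x_2^{P,k}=(\xi_2^k,\xi_2^k)$. All trial points satisfy $u=v$, so
all cuts vanish. At the node of stage $2$ that is not visited, the decision is
$(1-\xi_2^k,\xi_2^k)$, where $\cQ_3-\cQ_3^k=1$. Hence (i) fails, although the
samples are independent.
\end{remark}

\section{Conclusion}

The convergence of SDDP-REG follows from two facts: sampling preserves the
accumulation points of the policies, and the supremum of the cuts is continuous.
Zero penalties give the same result for ordinary SDDP. With a single scenario,
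which is the method DDP-REG of \cite{glt}, Lemma \ref{sampling} is not even
needed. Like the theorem it proves, the argument gives no rate of convergence;
for rates we refer to \cite{lan,zhang,forcier,leclere}.

\begin{thebibliography}{99}

\bibitem{act1} M. Akian, J.-P. Chancelier, and B. Tran, \emph{A stochastic
algorithm for deterministic multistage optimization problems},
arXiv:1810.12870.

\bibitem{act2} M. Akian, J.-P. Chancelier, and B. Tran, \emph{Tropical dynamic
programming for Lipschitz multistage stochastic programming}, arXiv:2010.10619.

\bibitem{asamov} T. Asamov and W. B. Powell, \emph{Regularized decomposition of
high-dimensional multistage stochastic programs with Markov uncertainty}, SIAM
J. Optim., 28 (2018), pp.~575--595.

\bibitem{forcier} M. Forcier and V. Lecl\`ere, \emph{Trajectory following
dynamic programming algorithms without finite support assumptions}, J. Convex
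Anal., 30 (2023), pp.~951--999.

\bibitem{glp} P. Girardeau, V. Lecl\`ere, and A. B. Philpott, \emph{On the
convergence of decomposition methods for multistage stochastic convex programs},
Math. Oper. Res., 40 (2015), pp.~130--145.

\bibitem{guigues} V. Guigues, \emph{Convergence analysis of sampling-based
decomposition methods for risk-averse multistage stochastic convex programs},
SIAM J. Optim., 26 (2016), pp.~2468--2494.

\bibitem{glt} V. Guigues, M. Lejeune, and W. Tekaya, \emph{Regularized
stochastic dual dynamic programming for convex nonlinear optimization problems},
arXiv:1701.03941.

\bibitem{kelley} J. E. Kelley, \emph{The cutting-plane method for solving convex
programs}, J. Soc. Indust. Appl. Math., 8 (1960), pp.~703--712.

\bibitem{lan} G. Lan, \emph{Complexity of stochastic dual dynamic programming},
Math. Program., 191 (2022), pp.~717--754.

\bibitem{leclere} V. Lecl\`ere, \emph{SDDP has polynomial iteration complexity
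in the horizon}, arXiv:2610.12713, 2026.

\bibitem{pereira} M. V. F. Pereira and L. M. V. G. Pinto, \emph{Multi-stage
stochastic optimization applied to energy planning}, Math. Program., 52 (1991),
pp.~359--375.

\bibitem{philpott} A. B. Philpott and Z. Guan, \emph{On the convergence of
stochastic dual dynamic programming and related methods}, Oper. Res. Lett., 36
(2008), pp.~450--455.

\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University
Press, 1970.

\bibitem{williams} D. Williams, \emph{Probability with Martingales}, Cambridge
University Press, 1991.

\bibitem{zhang} S. Zhang and X. A. Sun, \emph{Stochastic dual dynamic
programming for multistage stochastic mixed-integer nonlinear optimization},
Math. Program., 196 (2022), pp.~935--985.

\end{thebibliography}

\section*{Appendix}

\noindent\textbf{Proof of Theorem \ref{main}.}
Fix a run for which the conclusion of Lemma \ref{sampling} holds. The rest of
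the argument is deterministic. Every penalty term of iteration $k$ is at most
$\eta_k=\max_t\lambda_{t,k}D(\cX_t)^2$, and $\eta_k\to0$. Since
$\cQ_{t+1}^{k-1}\le\cQ_{t+1}^k$, the minimality in \eqref{policy} gives, for
$k\ge2$, $n\in\Nodes(t-1)$, and $m\in C(n)$,
\begin{equation}\label{greedy}
\bar F_t^{k-1}(x_n^k,x_m^k,x_t^{P,k},\xi_m)\le\uQ_t^k(x_n^k,\xi_m)+\eta_k .
\end{equation}

\smallskip
\emph{Accumulation points.} Let $x^*$ be an accumulation point of $(x^k)$. It is
a feasible policy, since these form a compact set. Take $1\le t\le T$ and
$n\in\Nodes(t-1)$. For $k\in\cS_n$, $k\ge2$, the cut $\cC_t^k$ is built at
$x_n^k$. Averaging \eqref{greedy} over the children of $n$ and dropping the
penalty, we get
\[
\cV_t(x_n^k)\ge\cC_t^k(x_n^k)\ge
\sum_{m\in C(n)}p_m\big[f_t(x_n^k,x_m^k,\xi_m)+\cQ_{t+1}^{k-1}(x_m^k)\big]
-\eta_k .
\]
By Lemma \ref{sampling}, we may let $k\to\infty$ within $\cS_n$ in such a way
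that $x^k\to x^*$. Apply Lemma \ref{envelope}(a) on the left, and the lower
semicontinuity of $f_t$ and Lemma \ref{envelope}(b) on the right. This yields
\begin{equation}\label{limit}
\cV_t(x_n^*)\ge
\sum_{m\in C(n)}p_m\big[f_t(x_n^*,x_m^*,\xi_m)+\cV_{t+1}(x_m^*)\big].
\end{equation}
We deduce by backward induction on $t$ that
\begin{equation}\label{exact}
\cV_t(x_n^*)=\cQ_t(x_n^*)\qquad\text{for all }n\in\Nodes(t-1).
\end{equation}
Both sides vanish for $t=T+1$. Suppose \eqref{exact} holds for $t+1$. Then Lemma
\ref{envelope}(a), \eqref{limit}, the feasibility of $x^*$, and \eqref{tree}
give, in this order,
\begin{align*}
\cQ_t(x_n^*)\ge\cV_t(x_n^*)
&\ge\sum_{m\in C(n)}p_m\big[f_t(x_n^*,x_m^*,\xi_m)+\cQ_{t+1}(x_m^*)\big]\\
&\ge\sum_{m\in C(n)}p_m\,\fQ_t(x_n^*,\xi_m)=\cQ_t(x_n^*).
\end{align*}
Equality holds throughout, which proves \eqref{exact} for $t$. As all $p_m$ are
positive, it also shows that each $x_m^*$ attains the infimum defining
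$\fQ_t(x_n^*,\xi_m)$. This is true at every node, so $x^*$ is an optimal policy.

\smallskip
\emph{Approximation errors.} For $2\le t\le T+1$, $n\in\Nodes(t-1)$, and
$k\ge2$, we have
\[
e_n^k:=\cQ_t(x_n^k)-\cQ_t^{k-1}(x_n^k)\ \ge\ \cQ_t(x_n^k)-\cQ_t^k(x_n^k)\ \ge\ 0.
\]
By compactness, choose a subsequence along which $e_n^k$ tends to its upper
limit and $x^k$ tends to some $x^*$. Proposition \ref{recourse}, Lemma
\ref{envelope}(b), and \eqref{exact} give
\[
\limsup_{k\to\infty}e_n^k\le\cQ_t(x_n^*)-\cV_t(x_n^*)=0 .
\]
Thus $e_n^k\to0$, and (i) follows.

\smallskip
\emph{First stage values.} Since $x_{n_1}^k$ is feasible,
$\cQ_1(x_0)\le f_1(x_0,x_{n_1}^k,\xi_1)+\cQ_2(x_{n_1}^k)$. Together with
\eqref{greedy} and $\cQ_2^k\le\cQ_2$, this gives
\[
\cQ_1(x_0)-e_{n_1}^k\le\bar F_1^{k-1}(x_0,x_{n_1}^k,x_1^{P,k},\xi_1)
\le\uQ_1^k(x_0,\xi_1)+\eta_k\le\cQ_1(x_0)+\eta_k .
\]
Both ends tend to $\cQ_1(x_0)$, which completes the proof of (ii). \qed

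\end{document}
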